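# Bounds on conjugate gradient iteration counts for the finite cell method

Claude

*Autonomous unpublished manuscript*

## Abstract

The condition number of a finite cell matrix grows without bound as cut cells shrink, at a rate that increases with the degree $p$. We determine what this costs in conjugate gradient iterations, in exact arithmetic, for Poisson problems with smooth solutions. The boundary conditions are either of pure Neumann type, or include a Nitsche boundary on which the local penalty satisfies a bound that excludes slivers.

For arbitrarily small cut cells, the unpreconditioned iteration reaches an energy error $O(h^p)$ within $O(h^{-3/2}|\log h|^{1/2})$ steps in two dimensions and $O(h^{-7/3}|\log h|^{2/3})$ steps in three. For $p\ge2$ and a randomly placed mesh, $O(h^{-\gamma})$ steps suffice with probability close to one, where $\gamma=(6p-2)/(4p-1)$ in two dimensions and $\gamma=(42p+1)/(18p+1)$ in three.

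We prove a matching lower bound for all unpreconditioned Krylov methods. It requires the solution to be nonzero somewhere on a $C^2$ part of the Neumann boundary. It also requires random perturbations of size $h^M$ in the cell matrices and the initial guess, where $M$ may be arbitrarily large. A weaker lower bound holds for diagonally scaled Lagrange bases with $p\ge3$.

## 1. Introduction

The Finite Cell Method (FCM, [2]) discretizes a boundary value problem on a structured mesh that ignores the boundary. Some cells then meet the domain in a very small set. De Prenter, Verhoosel, van Zwieten and van Brummelen [1] proved, for shape-regular cuts in $d$ dimensions, that

$$\kappa_2(\mathbf A)\ge c\,\eta^{-(2p+1-2/d)},\tag{1.1}$$

where $\eta$ is the smallest volume fraction. They also introduced the SIPIC preconditioner, for which they observed condition numbers of order $h^{-2}$.

The link between (1.1) and the Conjugate Gradient (CG) method is the classical estimate in terms of $\sqrt{\kappa_2}$. That estimate is an upper bound, so (1.1) does not prove that CG is slow. It also predicts the cost poorly. In the plate example of [1], preconditioning lowers $\sqrt{\kappa_2}$ by eleven orders of magnitude, and the iteration count by a factor of about fifty.

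Three lines of work bear on this gap.

- *Preconditioning of cut systems.* SIPIC was followed by Schwarz and multigrid methods [3, 4], reviewed in [5]. Optimal preconditioners for particular unfitted formulations are analyzed in [6, 7]. Voet et al. [8] derive condition number scalings after diagonal scaling, give counterexamples for SIPIC and Schwarz methods, and propose deflation.
- *Bounds that use the whole spectrum.* Axelsson and Lindskog [9] treat outlying eigenvalues with composite polynomials. Beckermann and Kuijlaars [10] use potential theory to bound CG errors in terms of a limiting eigenvalue distribution. Cut cells generate a vanishing fraction of the eigenvalues, so they do not appear in that limit.
- *Smoothed analysis.* Spielman and Teng [11] proposed studying algorithms under small random perturbations of their input. Menon and Trogdon [12] obtain upper bounds of this kind for CG.

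Our objective is to replace (1.1) by a scaling relation for the iteration count itself. Apart from termination after $O(h^{-d})$ steps, we know of no earlier cut-independent upper bound for the unstabilized, unpreconditioned system. Nor do we know of a lower bound that reflects the cuts.

We find that the exponent in (1.1) does determine the count, but that its influence saturates. The count is governed by the scale at which the eigenvalues due to cut cells and those due to the interior are equally dense.

Section 2 describes the discretization and states the results. Section 3 analyzes the spectrum. Section 4 converts this analysis into iteration counts, and Section 5 contains concluding remarks. An approximation estimate and two facts about random meshes are proved in the appendices.

## 2. The finite cell method

### 2.1 Model problem and weak form

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded, connected Lipschitz domain, and consider

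$$-\Delta u=f\ \text{ in }\Omega,\qquad \partial_nu=g^N\ \text{ on }\Gamma^N,\qquad u=g^D\ \text{ on }\Gamma^D .$$

We assume that $u$ is the restriction of a function in $W^{p+1,\infty}(\mathbb R^d)$. Either $\Gamma^D$ has positive measure, or it is empty and $\int_\Omega u=0$.

The domain is immersed in a uniform Cartesian mesh of size $h$. The cells that meet $\Omega$ are denoted by $\Omega_i$, with $\Omega_i^{\rm tr}=\Omega_i\cap\Omega$ and $\Gamma_i^D=\Gamma^D\cap\partial\Omega_i^{\rm tr}$.

The basis $\{\phi_j\}$ consists of tensor products of either B-splines of degree $p$ and continuity $C^r$, $0\le r<p$, or equidistant Lagrange functions of degree $p$, for which $r=0$. It is a partition of unity. The $N_p=(p+1)^d$ functions supported on a cell form a basis of the tensor product polynomials there. We write $v_h$ for the function with coefficient vector $\mathbf v$.

Following [1], the bilinear form is $\mathcal F=\sum_i\mathcal F_i$ with $\mathcal F_i=\mathcal F_i^1+\mathcal F_i^2+\mathcal F_i^3$ and

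$$\mathcal F_i^1(v,w)=\int_{\Omega_i^{\rm tr}}\nabla v\cdot\nabla w,\qquad \mathcal F_i^2(v,w)=-\int_{\Gamma_i^D}(v\,\partial_nw+w\,\partial_nv),\qquad \mathcal F_i^3(v,w)=\beta_i\int_{\Gamma_i^D}vw .$$

Here $\beta_i=2C_i$, where $C_i$ is the best constant in $\|\partial_nv_h\|^2_{L^2(\Gamma_i^D)}\le C_i\mathcal F_i^1(v_h,v_h)$. By consistency, the load functional is $v_h\mapsto\mathcal F(v_h,u)$.

Fix a constant $C_0$. We call a mesh *admissible* if

$$\beta_i|\Gamma_i^D|\le C_0h^{d-2}\quad\text{for all }i.\tag{2.1}$$

This imposes no lower bound on $\eta$. It holds in each of the following situations.

1. $\Gamma^D=\emptyset$, in which case every mesh is admissible.
2. The cells on $\Gamma^D$ satisfy assumptions 2 and 3 of [1, Section 3.2]. These give $\beta_i\le C|\Omega_i^{\rm tr}|^{-1/d}$ and $|\Gamma_i^D|\le C|\Omega_i^{\rm tr}|^{1-1/d}$.
3. $d=2$, $h$ is small, and $\Gamma^D$ is a convex polygon that forms the outer boundary, with edge directions bounded away from the mesh directions. The largest disc in a trimmed cell then touches two opposite cell faces, or three edges spanning a triangle with angles bounded below. Hence the trimmed cell is shape regular.

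For curved Dirichlet boundaries, (2.1) is a real restriction.

Throughout, $h$ is sufficiently small. Constants, including those implied by $\lesssim$ and $\simeq$, may depend on $\Omega,\Gamma^D,u,p,C_0$ and on the parameters $\delta,M$ below. They do not otherwise depend on the mesh. Norms of vectors and matrices are Euclidean unless indicated.

By Cauchy–Schwarz, $|\mathcal F_i^2|\le(\mathcal F_i^1+\mathcal F_i^3)/\sqrt2$ as quadratic forms on the discrete space. Testing the definition of $C_i$ with the coordinate functions bounds it from below. Thus

$$\mathcal F_i\simeq\mathcal F_i^1+\mathcal F_i^3,\qquad \beta_i\gtrsim h^{-d}|\Gamma_i^D| .\tag{2.2}$$

There are $O(h^{1-d})$ boundary cells. Hence those with $|\Gamma_i^D|\ge ch^{d-1}$ cover at least half of $\Gamma^D$, and on them $\beta_i\gtrsim1$. The Poincaré and trace inequalities now give

$$\|v_h-\bar v_h\|^2_{L^2(\Omega)}\lesssim\mathcal F(v_h,v_h),\tag{2.3}$$

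where $\bar v_h$ is the mean of $v_h$ if $\Gamma^D=\emptyset$, and $\bar v_h=0$ otherwise.

### 2.2 The linear system

Let $\mathbf A_i$ be the matrix of $h^{2-d}\mathcal F_i$, and let $\mathbf b$ be the load vector with the same scaling. We apply CG, in exact arithmetic, to $\mathbf A\mathbf x=\mathbf b$ with initial guess $\mathbf x_0$, where

$$\mathbf A=\sum_i(1+\sigma\omega_i)\mathbf A_i,\qquad (\mathbf x_0)_j=\sigma\zeta_j,\qquad \sigma=h^M .\tag{2.4}$$

Here $M\ge p+1$ is fixed and $\omega_i,\zeta_j\in[0,1]$. The choice $\omega=\zeta=0$ gives the system of [1] with zero initial guess.

The upper bounds hold for every $\omega$ and $\zeta$. For the lower bounds we use *random perturbations*: all $\omega_i,\zeta_j$ are independent and uniform on $[0,1]$. Their only role is to exclude large clusters of nearly equal eigenvalues and missing eigencomponents.

If $\Gamma^D=\emptyset$, the system is singular but consistent, and $\mathbf x$ is any solution. On admissible meshes, $\|\mathbf A\|\lesssim1$. We measure errors by

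$$[\![\mathbf v]\!]=h^{d/2-1}\|\mathbf v\|_{\mathbf A},\qquad E_k=[\![\mathbf x-\mathbf x_k]\!].$$

For $\omega=0$, $[\![\mathbf v]\!]$ is the finite cell norm of $v_h$. Appendix A shows that on admissible meshes there is a vector $\mathbf y$ with

$$|y_j-u|\lesssim h\ \text{ on }\operatorname{supp}\phi_j,\qquad [\![\mathbf x-\mathbf y]\!]+[\![\mathbf x_0]\!]\lesssim h^p .\tag{2.5}$$

Let $\theta_j\ge0$ be the **square roots** of the eigenvalues of $\mathbf A$, with orthonormal eigenvectors $\boldsymbol\psi_j$. Put $\mathbf e_0=\mathbf x-\mathbf x_0$. Then

$$E_k^2=h^{d-2}\min_Q\sum_jQ(\theta_j)^2\,\theta_j^2\,(\boldsymbol\psi_j^T\mathbf e_0)^2,\tag{2.6}$$

where $Q$ ranges over the even polynomials of degree at most $2k$ with $Q(0)=1$. The CG polynomial has the form $Q(t)=\prod_i(1-t^2/t_i^2)$, where the $t_i^2>0$ are the Ritz values.

A lower bound on $E_k$ applies to every method whose $k$-th iterate lies in $\mathbf x_0+\operatorname{span}\{\mathbf A\mathbf e_0,\dots,\mathbf A^k\mathbf e_0\}$.

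### 2.3 Scaling relations for the iteration count

**Theorem 1.** *Let $p\ge1$. On every admissible mesh, $E_k\lesssim h^p$ for*

$$k\ge C\,h^{-(d-1+1/d)}\,|\log h|^{1-1/d}.$$

To describe typical cuts we use a *random mesh*, with vertices $hR(\mathbb Z^d+\tau)$. Here $h$, $R$ and $\tau$ are independent and uniform on $[H,2H]$, $SO(d)$ and $[0,1)^d$. Define

$$q=d\Big(2p+1-\frac2d\Big),\qquad \gamma=d-\frac{(d-1)\,q}{dq-2}.\tag{2.7}$$

Thus $q$ is $d$ times the exponent in (1.1). The values of $\gamma$ are:

| | $p=2$ | $p=3$ | $p=4$ | $p\to\infty$ |
|---|---|---|---|---|
| $d=2$ | $10/7$ | $16/11$ | $22/15$ | $3/2$ |
| $d=3$ | $85/37$ | $127/55$ | $169/73$ | $7/3$ |

**Theorem 2.** *Let $p\ge2$ and $\delta>0$, and consider a random mesh with $H$ sufficiently small. Each of the following holds outside an event of probability $\delta$, whenever the mesh is admissible.*

*(a) For all $\omega,\zeta$ and all $k\ge Ch^{-\gamma}$, we have $E_k\le\exp(-h^{-1/2})E_0$.*

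*(b) Suppose that $\partial\Omega$ is $C^2$ and belongs to $\Gamma^N$ near a point $x_*$ with $u(x_*)\ne0$. Then, with random perturbations, $E_k>h^{1.99}$ for all $k\le ch^{-\gamma}$.*

Under the hypotheses of (b), the number of steps needed to reach an error $h^m$ is therefore of exact order $h^{-\gamma}$, for every fixed $m\ge2$. This includes the discretization accuracy $m=p$. Since $\gamma\to d-1+1/d$ as $p\to\infty$, no smaller exponent of $1/h$ in Theorem 1 is valid for all $p$.

For Lagrange bases, diagonal scaling does not remove the effect. Let $\mathbf D$ be the diagonal of the unperturbed matrix. Apply CG to the system with matrix $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$, taking the initial guess (2.4) in the scaled unknowns.

**Theorem 3.** *Consider a Lagrange basis with $p\ge3$, in the setting of Theorem 2(b). Define $\tilde\gamma$ by (2.7) with $q$ replaced by $\tilde q=2d(p-1)$. There is an exponent $m$, depending on $M$, with the following property. Outside an event of probability $\delta$, on admissible meshes, the scaled iteration has $E_k>h^m$ for all $k\le ch^{-\tilde\gamma}$. Theorem 2(a) also holds for the scaled iteration.*

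## 3. Eigenvalue analysis

Roughly $(\theta/h)^d$ of the $\theta_j\le\theta$ come from the interior, and roughly $h^{1-d}\theta^{2/q}$ from cut cells. These numbers agree at

$$\theta_c=h^{q/(dq-2)},\qquad\text{where}\qquad(\theta_c/h)^d=h^{1-d}\theta_c^{2/q}=\theta_c\,h^{-\gamma}.\tag{3.1}$$

Section 3.1 proves the corresponding upper bound. Sections 3.2 and 3.3 prove lower bounds in short intervals. Sections 3.4 and 3.5 show that CG cannot ignore these eigenvalues.

### 3.1 The number of small eigenvalues

Let $N(\theta)=\#\{j:0<\theta_j\le\theta\}$. Call a cell *$s$-thin* if its trimmed part contains no ball of radius $sh$, and let $T(s)$ be the number of such cells. For $s<1/2$, we always have $T(s)\lesssim h^{1-d}$. Averaging over the translation $\tau$ gives (Appendix B)

$$\mathbb E_\tau T(s)\lesssim s\,h^{1-d}.\tag{3.2}$$

**Lemma 4.** *For $0<\theta\le c$, we have $N(\theta)\lesssim(\theta/h)^d+T(C\theta^{2/q})$.*

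*Proof.* Let $t>0$ be small and $s=t^{2/q}$. Require that all coefficients of $\mathbf v$ belonging to $s$-thin cells vanish. This imposes at most $N_pT(s)$ conditions.

Every other trimmed cell contains a ball $B$ of radius $sh$. On that cell, $\nabla v_h$ has total degree at most $pd-1$. Scaling from $B$ to the cell shows that its coefficients satisfy

$$|v_j-\operatorname{mean}_Bv_h|^2\lesssim s^{-2(pd-1)-d}h^{2-d}\|\nabla v_h\|^2_{L^2(B)}=t^{-2}h^{2-d}\|\nabla v_h\|^2_{L^2(B)} .$$

Let $\tilde v$ be the Stein extension of $v_h|_\Omega$. The extension operator is bounded in both $L^2$ and $H^1$ [13, Chapter VI]. The Poincaré inequality on $\Omega_i$ gives

$$|\operatorname{mean}_Bv_h|^2\lesssim h^{-d}\|\tilde v\|^2_{L^2(\Omega_i)}+s^{-d}h^{2-d}\|\nabla\tilde v\|^2_{L^2(\Omega_i)} .$$

Summing over the cells and using $s^{-d}\le t^{-2}$, we obtain

$$h^d\|\mathbf v\|^2\lesssim h^2t^{-2}\|v_h\|^2_{H^1(\Omega)}+\|v_h\|^2_{L^2(\Omega)} .\tag{3.3}$$

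If $t\ge h$, also require $v_h$ to be orthogonal to the first $J=\lceil(t/h)^d\rceil$ Neumann eigenfunctions of $\Omega$. By Weyl's law, the next Neumann eigenvalue is $\gtrsim J^{2/d}$. If $t<h$, use (2.3) instead. This requires one condition if $\Gamma^D=\emptyset$, and none otherwise.

In both cases $\|v_h\|^2_{L^2(\Omega)}\lesssim\min(1,h^2t^{-2})\mathcal F(v_h,v_h)$. Hence (3.3) yields $\|\mathbf v\|_{\mathbf A}\gtrsim t\|\mathbf v\|$. The min–max principle with $t=C\theta$ proves the claim. In the pure Neumann case, the single extra condition is accounted for by the zero eigenvalue. ∎

### 3.2 Eigenvalues due to cut cells

For the rest of Section 3, assume the hypotheses of Theorem 2(b). Set

$$\rho=h^{1/(4dq)},\qquad \alpha=\begin{cases}7/4,&d=2,\\ \gamma+1/100,&d=3.\end{cases}$$

For all $p\ge2$,

$$\gamma<\alpha<\frac q4,\qquad \alpha\Big(1-\frac1q\Big)>\frac32+\frac1{8dq},\qquad \alpha\Big(1+\frac1q\Big)-\frac12+\frac1{8dq}<1.989 .\tag{3.4}$$

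For $d=2$, this follows from $q\ge8$. For $d=3$ and $p\ge3$, use $q\ge19$ and $2<\gamma<7/3$. For $d=3$ and $p=2$, the last expression equals $1.9879\ldots$.

We will use the following criterion. Suppose that $\mathbf V$ has orthonormal columns and

$$\|(\mathbf A+\theta^2)^{-1/2}(\mathbf A-\theta^2)\mathbf V\|\le\varepsilon\theta .\tag{3.5}$$

Then at least $\operatorname{rank}\mathbf V$ of the $\theta_j$ satisfy $|\theta_j-\theta|\le\varepsilon\theta$. This follows from the min–max principle and the inequality $(\theta_j^2-\theta^2)^2/(\theta_j^2+\theta^2)\ge(\theta_j-\theta)^2$.

With probability at least $1-\delta/2$, all components of the normal $n(x_*)$ along the mesh axes are bounded away from zero, by a constant depending on $\delta$. We work on this event. The bases are symmetric under reflection, so we may take these components to be positive.

Fix a small boundary patch $\Sigma$ around $x_*$, independent of the mesh. Choose it so that, near $\Sigma$, all components of $n$ are $\gtrsim1$ and $|u-u(x_*)|\le|u(x_*)|/2$.

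A *corner vertex* is a mesh vertex $z\in\Omega$ whose nearest boundary point lies in $\Sigma$, at distance $s_zh$, with $h\le s_z\le c$. Let $n$ be the normal at that point, and use coordinates $\xi=(x-z)/h$ along the mesh axes.

Let $\Omega_z$ be the cell $(0,1)^d$. Let $B_z$ be the set of basis functions on $\Omega_z$ that vanish outside the orthant $\xi\ge0$. On $\Omega_z$, they span the monomials $\xi^\mu$ with $r+1\le\mu_l\le p$ for all $l$.

Locally, $\Omega$ is given by $n\cdot\xi<s_z+O(h|\xi|^2)$. Its intersection with $[0,p+1]^d$ therefore lies between the two simplices $(1\pm Ch)s_zS(n)$, where

$$S(n)=\{\xi\ge0:n\cdot\xi<1\}.$$

In particular, within $\Omega$ the functions in $B_z$ are supported only on $\Omega_z^{\rm tr}$. The sets $B_z$ are thus disjoint.

Let $\mathbf A_{zz}$ be the principal submatrix of $\mathbf A$ belonging to $B_z$. Let $\mathbf t_\mu$ be the coefficient vector of $\xi^\mu$, and let $\mathbf G(n)$ be the Gram matrix of the gradients of these monomials on $S(n)$.

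Replacing the trimmed cell by $s_zS(n)$ and dropping the perturbation changes the quadratic form by a factor $1+O(h)$. The inverse of the resulting block is

$$s_z^{2-d}\sum_{\mu,\mu'}s_z^{-|\mu|-|\mu'|}\,(\mathbf G(n)^{-1})_{\mu\mu'}\,\mathbf t_\mu\mathbf t_{\mu'}^T .$$

The dominant term has $\mu=\mu'=(p,\dots,p)$. This is the monomial used in [1] to prove (1.1). Writing $\mathbf t$ for its coefficient vector, we get

$$s_z^q\mathbf A_{zz}^{-1}=g(n)\,\mathbf t\mathbf t^T+O(s_z),\tag{3.6}$$

with $g$ smooth and positive. The smallest eigenvalue of $\mathbf A_{zz}$ and a corresponding unit eigenvector therefore satisfy

$$\lambda_z=\frac{s_z^q}{g(n)\|\mathbf t\|^2}\big(1+O(s_z)\big),\qquad \mathbf v_z=\frac{\mathbf t}{\|\mathbf t\|}+O(s_z).\tag{3.7}$$

The entries of $\mathbf t$ are nonnegative. For Lagrange bases they are nodal values, and for B-splines they are products of nonnegative knots, by Marsden's identity. Hence $\mathbf 1^T\mathbf v_z\gtrsim1$. We extend $\mathbf v_z$ by zero outside $B_z$.

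**Lemma 5.** *Outside a further event of probability $o(1)$, the following holds for all $\theta\in[h^\alpha,\theta_c]$. Put $s=\theta^{2/q}$, and let $Z$ be the set of corner vertices with $|\sqrt{\lambda_z}-\theta|\le\rho\theta/4$. Let $\mathbf V=[\mathbf v_z]_{z\in Z}$ and $\boldsymbol\Lambda=\operatorname{diag}(\lambda_z)_{z\in Z}$. Then*

$$\#Z\gtrsim\rho sh^{1-d},\qquad\|(\mathbf A+\theta^2)^{-1/2}(\mathbf A\mathbf V-\mathbf V\boldsymbol\Lambda)\|\lesssim\theta s .\tag{3.8}$$

*Moreover, at least $\#Z$ of the $\theta_j$ lie within $\rho\theta$ of $\theta$.*

*Proof.* By (3.1) and (3.4), $s\le\rho^8$ and $hs^{-2}\to0$. By (3.7), $s_z\simeq s$ for $z\in Z$.

*Counting the vertices.* Put $\rho'=H^{1/(2dq)}\simeq\rho^2$. Divide $\Sigma$ into patches of diameter $\simeq\rho'$ and measure $\simeq\rho'^{\,d-1}$. Divide the depths $[H^{3/2},H]$ into intervals of relative length $\simeq\rho'$. A patch and a depth interval define a set $U\subset\Omega$ in normal coordinates.

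These sets do not depend on the mesh. There are $O(\rho'^{-d}|\log H|)$ of them, and each has $H^{-d}|U|\gtrsim\rho'^{\,d}H^{-1/2}$. By (B.1) and Chebyshev's inequality, every $U$ contains at least $h^{-d}|U|/2$ vertices, except with probability $O(H^{1/2-1/q}|\log H|)$.

On each patch, $g(n)$ is constant up to a factor $1+O(\rho^2)$. By (3.7), there is therefore an interval of depths, of length $\simeq\rho sh$, in which every vertex over that patch belongs to $Z$. Summing over the sets $U$ contained in these regions gives $\#Z\gtrsim\rho sh^{1-d}$.

*The residual.* Each neighbor $\Omega_z-e_l$, $1\le l\le d$, contains a ball of radius $\gtrsim h$ inside $\Omega$. On such a cell, the local energy controls all differences of local coefficients.

Choose a basis function $\phi_z$ that is supported on all cells adjacent to $z$, in a translation invariant way. Given a vector $\mathbf w$, let $c_z$ be its coefficient of $\phi_z$. On $\Omega_z$, write

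$$\mathbf w=c_z\mathbf 1+(\mathbf w-c_z\mathbf 1)|_{B_z}+\mathbf w_z' .$$

Every function on $\Omega_z$ outside $B_z$ shares one of the neighbors $\Omega_z-e_l$ with $\phi_z$. Hence $\sum_z\|\mathbf w_z'\|^2\lesssim\|\mathbf w\|_{\mathbf A}^2$.

The cell $\Omega_z$ has volume fraction $O(s^d)$, and its matrix annihilates constants. By Cauchy–Schwarz,

$$\mathbf v_z^T(\mathbf A-\lambda_z)\mathbf w=-\lambda_zc_z\mathbf 1^T\mathbf v_z+O\big(\theta s^{d/2}\|\mathbf w_z'\|\big).\tag{3.9}$$

To bound $c_z$, consider the column of cells $\Omega_z-le_1$, $1\le l\le J=\lceil s^{-2}\rceil$. Its length $Jh$ tends to zero, and $\Omega$ is locally a subgraph in the direction $e_1$. Each of these cells therefore contains a ball of radius $\gtrsim h$ inside $\Omega$. Different $z\in Z$ give disjoint columns, because one step in the direction $-e_1$ increases the depth by $\gtrsim h$.

Consecutive translates of $\phi_z$ share a cell of the column. Compare $c_z$ with the coefficient of each translate by telescoping, and average over the column. This gives

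$$\sum_zc_z^2\lesssim J^{-1}\|\mathbf w\|^2+J\|\mathbf w\|^2_{\mathbf A}.$$

Since $\theta^2=s^q\le s^4$ and $d\ge2$, it follows from (3.9) that

$$\sum_z|\mathbf v_z^T(\mathbf A-\lambda_z)\mathbf w|^2\lesssim\theta^2s^2\big(\theta^2\|\mathbf w\|^2+\|\mathbf w\|_{\mathbf A}^2\big).$$

This is the transpose of the second estimate in (3.8). Finally, $\|\boldsymbol\Lambda-\theta^2\|\le0.6\rho\theta^2$ and $s=o(\rho)$, so (3.5) holds with $\varepsilon=\rho$. ∎

### 3.3 Eigenvalues due to the interior

**Lemma 6.** *There is a constant $\bar\theta\in(0,\frac12]$ such that, for every $\theta\in[\theta_c,\bar\theta]$, at least $c\rho(\theta/h)^d$ of the $\theta_j$ lie within $\rho\theta$ of $\theta$.*

*Proof.* The perturbation changes each $\theta_j$ by a relative amount at most $\sigma=o(\rho)$. It therefore suffices to treat $\omega=0$ with $\rho\theta/2$ in place of $\rho\theta$.

Let $\mathbf A_\infty$ be the matrix on the infinite, untrimmed mesh. Its basis consists of the translates, indexed by $j\in\mathbb Z^d$, of $(p-r)^d$ functions. On Bloch waves $e^{i\kappa\cdot j}\mathbf a$, it acts on the amplitude $\mathbf a$ as $\mathbf P(\kappa)^*\mathbf A_\square\mathbf P(\kappa)$. Here $\mathbf A_\square$ is the matrix of one cell, and $\mathbf P(\kappa)\mathbf a$ lists the coefficients of the wave on that cell.

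Let $\varsigma(\kappa)$ be the smallest singular value of $\mathbf A_\square^{1/2}\mathbf P(\kappa)$. It is Lipschitz continuous, and $\varsigma(0)=0$.

Moreover, $\varsigma(\kappa)\gtrsim|\kappa|$ on $[0,\pi]^d$. Indeed, if a wave of unit amplitude has small energy, its local coefficients are nearly equal and so have modulus $\gtrsim1$. In each direction $l$, two of them differ by the factor $e^{i\kappa_l}$.

Choose a cube of $m^d$ cells well inside $\Omega$, with $m\simeq1/h$. Select all $\kappa\in(4\pi/m)\mathbb Z^d\cap[0,\pi]^d$ with $|\varsigma(\kappa)-\theta|\le\rho\theta/8$.

For fixed $\kappa_2,\dots,\kappa_d\le c\theta$, the value of $\varsigma$ passes from below $\theta/2$ to above $2\theta$ as $\kappa_1$ increases, in steps $O(h)$. Since $\theta_c\ge h^{4/7}$, we have $h=o(\rho\theta)$. Hence $\gtrsim\rho(\theta/h)^d$ frequencies are selected.

Let $W$ be the span of the corresponding lowest Bloch eigenvectors. Its elements are $m$-periodic, and $\|\cdot\|_{\rm per}$ denotes the norm over one period. Define $\chi(j)=\prod_l\sin(\pi j_l/m)$ on the cube $0\le j_l\le m$, and $\chi=0$ elsewhere.

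The function $\chi^2$ has frequencies in $\{0,\pm2\pi/m\}^d$. Thus $\|\chi\mathbf w\|=2^{-d/2}\|\mathbf w\|_{\rm per}$ for $\mathbf w\in W$. Since $W$ is invariant under $\mathbf A_\infty$,

$$\|\chi(\mathbf A_\infty-\theta^2)\mathbf w\|\le0.3\rho\theta^2\|\chi\mathbf w\| .$$

On the coefficients of cell $i$, the function $\chi$ equals a constant $\chi_i$ up to $O(h)$. Sum over the cells on which $\chi$ is not identically zero. For every $\mathbf v$, this gives

$$\begin{aligned}|\mathbf v^*(\mathbf A\chi-\chi\mathbf A_\infty)\mathbf w|&=\Big|\sum_i\mathbf v^*\mathbf A_i(\chi-\chi_i)\mathbf w-\big((\chi-\chi_i)\mathbf v\big)^*\mathbf A_i\mathbf w\Big|\\&\lesssim h\big(\|\mathbf v\|_{\mathbf A}+\theta\|\mathbf v\|\big)\|\mathbf w\|_{\rm per}.\end{aligned}$$

Thus (3.5) holds on $\chi W$ with $\varepsilon=0.3\rho+O(h/\theta)\le\rho/2$. ∎

### 3.4 The solution has weight on the cut-cell eigenvalues

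**Lemma 7.** *Assume that the mesh is admissible and that the conclusion of Lemma 5 holds. Let $h^\alpha\le\theta\lesssim h^\alpha$, and let $\boldsymbol\Pi$ project onto the eigenvectors with $\theta_j\in[\theta/2,2\theta]$. Then $[\![\boldsymbol\Pi\mathbf e_0]\!]\gtrsim h^{1.989}$.*

*Proof.* The matrix $\mathbf Y=(\mathbf I-\boldsymbol\Pi)\mathbf V$ satisfies

$$(\mathbf A-\theta^2)\mathbf Y=\mathbf Y(\boldsymbol\Lambda-\theta^2)+(\mathbf I-\boldsymbol\Pi)(\mathbf A\mathbf V-\mathbf V\boldsymbol\Lambda).$$

Outside $[\theta/2,2\theta]$, we have $|\theta_j^2-\theta^2|\gtrsim\theta_j^2+\theta^2$. Hence (3.8) gives $\|\mathbf Y\|\lesssim\rho\|\mathbf Y\|+s$, and so $\|\mathbf Y\|\lesssim s$.

Put $n_Z=\#Z$, $\mathbf v=\sum_{z\in Z}\mathbf v_z$ and $\mathbf w=\boldsymbol\Pi\mathbf v$. Then $\|\mathbf w\|\le\sqrt{n_Z}$ and $\|\mathbf w-\mathbf v\|\lesssim s\sqrt{n_Z}$.

Split the vector in (2.5) as $\mathbf y=\mathbf y^{\rm in}+\mathbf y^\Gamma$, where $\mathbf y^{\rm in}$ belongs to the basis functions whose entire support lies in $\Omega$. If $\Gamma^D=\emptyset$, the mean of the entries of $\mathbf y^{\rm in}$ is $O(h)$, because $\int_\Omega u=0$. In that case we first subtract this mean from all entries of $\mathbf y$. This preserves (2.5) and gives $\mathbf 1^T\mathbf y^{\rm in}=0$.

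Since $\mathbf 1^T\mathbf v_z\gtrsim1$, and $u$ has one sign and is bounded away from zero near $\Sigma$,

$$|\mathbf v^T\mathbf y^\Gamma|\gtrsim n_Z .$$

The vector $\mathbf y^\Gamma$ has $O(h^{1-d})$ nonzero entries, all bounded. By (3.8),

$$|(\mathbf w-\mathbf v)^T\mathbf y^\Gamma|\lesssim s\,h^{(1-d)/2}\sqrt{n_Z}\lesssim(s/\rho)^{1/2}n_Z=o(n_Z).$$

For the interior part, use stability of the basis on untrimmed cells, followed by (2.3) and (3.4):

$$|\mathbf w^T\mathbf y^{\rm in}|\lesssim h^{-d}\|w_h-\bar w_h\|_{L^2(\Omega)}\lesssim h^{-d/2-1}\theta\sqrt{n_Z}\lesssim h^{-3/2}\rho^{-1/2}\theta^{1-1/q}\,n_Z=o(n_Z).$$

Consequently $\|\boldsymbol\Pi\mathbf y\|\ge|\mathbf w^T\mathbf y|/\|\mathbf w\|\gtrsim\sqrt{n_Z}$. By (3.4),

$$[\![\boldsymbol\Pi\mathbf y]\!]\gtrsim h^{d/2-1}\theta\sqrt{n_Z}\gtrsim h^{-1/2}\rho^{1/2}\theta^{1+1/q}\ge h^{1.989}.$$

Since $[\![\mathbf e_0-\mathbf y]\!]\lesssim h^p\le h^2$, the claim follows. ∎

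### 3.5 Separation of the eigenvalues

This is the only place where randomness of the perturbations is used. The proof adapts eigenvalue counting arguments for random Schrödinger operators. It combines the monotonicity argument of Stollmann [14] with the resampling argument of Combes, Germinet and Klein [15]. See also [16] for perturbations of higher rank.

**Lemma 8.** *There is an exponent $M'$ such that, for each mesh, the following holds with probability $1-o(1)$, uniformly in the mesh. Every interval of length $h^{M'}$ contains at most $2N_p$ of the $\theta_j\in[h^\alpha,1]$, and $|\boldsymbol\psi_j^T\mathbf e_0|\ge h^{M'}$ whenever $\theta_j>0$.*

*Proof.* Let $n_c\lesssim h^{-d}$ be the number of cells, and put $t=\sigma h^{2d+1}$. Fix an interval $I=[\lambda,(1+\sigma t/4)\lambda]$ with $\lambda>0$. Let $\mathcal N(\omega)$ count the eigenvalues of $\mathbf A(\omega)$ that do not exceed $\max I$.

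We have $\mathbf A(\omega+t\mathbf 1)\ge(1+\sigma t/2)\mathbf A(\omega)$. So if $\mathbf A(\omega)$ has an eigenvalue in $I$, then $\mathcal N(\omega+t\mathbf 1)<\mathcal N(\omega)$.

Increase the coordinates of $\omega$ by $t$ one at a time, and let $\mathcal B_i$ be the event that $\mathcal N$ drops at step $i$. The matrix $\mathbf A_i$ is positive semidefinite of rank at most $N_p$. As a function of the $i$-th coordinate, $\mathcal N$ is therefore monotone with at most $N_p$ jumps. Given the other coordinates, $\mathcal B_i$ thus has probability at most $N_pt$. It follows that $I$ contains an eigenvalue with probability at most $n_cN_pt$.

Suppose now that $I$ contains more than $N_p$ eigenvalues. Then some $\mathcal B_i$ occurs. By interlacing, $I$ still contains an eigenvalue after $\omega_i$ is replaced by an independent copy. Given the other coordinates, these two events are independent. Summing over $i$,

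$$\mathbb P(I\text{ contains more than }N_p\text{ eigenvalues})\le(n_cN_pt)^2 .$$

Cover $[h^{2\alpha},1]$ by $O(|\log h|/(\sigma t))$ consecutive intervals of this type. The total failure probability is $O(h|\log h|)$. In the variable $\theta$, each interval has length $\gtrsim\sigma th^\alpha$. This proves the first assertion.

Let $n_0\simeq h^{-d}$ be the size of $\mathbf A$. Each $\boldsymbol\psi_j$ has an entry of modulus at least $n_0^{-1/2}$. Given $\omega$, the density of $\boldsymbol\psi_j^T\mathbf x_0$ is therefore at most $\sqrt{n_0}/\sigma$. The probability that $|\boldsymbol\psi_j^T\mathbf e_0|<\sigma n_0^{-2}$ for some $j$ is at most $2n_0^{-1/2}$. ∎

## 4. Iteration count analysis

### 4.1 Upper bounds

We use a composite polynomial in the spirit of [9]. Each eigenvalue that it annihilates is paired with a damping factor.

**Lemma 9.** *Let the mesh be admissible, $0\le\theta_0<\theta\le1$ and $\nu\ge1$. Let $\boldsymbol\Pi_0$ project onto the eigenvectors with $\theta_j\le\theta_0$. Then $E_k\le e^{-\nu}E_0+[\![\boldsymbol\Pi_0\mathbf e_0]\!]$ for*

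$$k\ge\frac C\theta\Big(\nu+N(\theta)+\int_{\theta_0}^\theta N(t)\,\frac{dt}t\Big).$$

*Proof.* Let $a\ge1$ be a constant with $\|\mathbf A\|\le a^2$. Choose an odd integer $l\ge ea/\theta$ with $l\lesssim1/\theta$. The formula

$$F(a\sin\varphi)=\frac{\sin l\varphi}{l\sin\varphi}$$

defines an even polynomial of degree $l-1$. It satisfies $F(0)=1$ and $|F(t)|\le\min(1,\theta/(et))$ on $(0,a]$. Set

$$Q(t)=F(t)^{\lceil\nu\rceil}\prod_{\theta_0<\theta_j\le\theta}\Big(1-\frac{t^2}{\theta_j^2}\Big)F(t)^{\nu_j},\qquad \nu_j=\Big\lceil2\log\frac{e\theta}{\theta_j}\Big\rceil\ge2 .$$

On $[\theta,a]$, each factor of the product has modulus at most $(t/\theta_j)^2(\theta/t)^2e^{-\nu_j}\le1$. Hence $|Q|\le e^{-\nu}$ there. Also $|Q|\le1$ on $[0,\theta_0]$, and $Q$ vanishes at the remaining $\theta_j$.

Finally, $\sum_j\nu_j\lesssim N(\theta)+\int_{\theta_0}^\theta N(t)\,dt/t$. The claim follows from (2.6). ∎

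*Proof of Theorem 1.* Take $\theta_0=h^{p+1}$, $\theta=(h|\log h|)^{1/d}$ and $\nu=(p+1)|\log h|$. By Lemma 4, the bracket in Lemma 9 is $O(h^{1-d}|\log h|)$. Division by $\theta$ gives the stated count.

By (2.5) and $\|\mathbf y\|\lesssim h^{-d/2}$, we have $E_0\lesssim h^{-1}$ and $[\![\boldsymbol\Pi_0\mathbf e_0]\!]\lesssim h^p+\theta_0/h\lesssim h^p$. Hence $E_k\lesssim h^p$. ∎

*Proof of Theorem 2(a).* Take $\theta_0=0$, $\theta=\theta_c$ and $\nu=h^{-1/2}$, and note that $\nu\le(\theta_c/h)^d$. Lemma 4 bounds the bracket by a quantity that depends only on the mesh. By (3.1) and (3.2), its mean over $\tau$ is $O(\theta_ch^{-\gamma})$. Markov's inequality completes the proof. ∎

### 4.2 Polynomials that are bounded on the spectrum

The lower bound rests on the following lemma. A polynomial that is moderately bounded on a sufficiently dense set can have only a few zeros close to the origin. For $Q(t)=\prod_{i=1}^k(1-t^2/t_i^2)$ with $t_i>0$, write

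$$G(t)=\sum_i\log(1+t^2/t_i^2).$$

Note that $\log|Q|\le G$ and $G(2t)\le4G(t)$.

**Lemma 10.** *There are $\varepsilon,C>0$, depending only on $\bar\theta$, with the following property. Let $K>0$ and $L\ge1$, and put*

$$\theta_*=\frac L{\varepsilon K},\qquad D(\theta)=K\max\Big(\frac\theta{\theta_c},\frac{\theta_c}\theta\Big)^{1/2}.$$

*Suppose that $e^{-L}\le\theta_*\le\bar\theta/2$ and $e^{-L}\le\rho\le\varepsilon/L^2$. Let $X\subset(0,\infty)$ be a set whose points are at least $e^{-L}$ apart. Assume that, for every $\theta\in[\theta_*,\bar\theta]$, at least $\rho\theta D(\theta)$ points of $X$ lie within $\rho\theta$ of $\theta$.*

*If $k\le\varepsilon K$ and $|Q|\le e^L$ on $X$, then $G(\theta_*)\le CL$.*

*Proof.* Implied constants in this proof depend only on $\bar\theta$. Put $\hat\theta=\bar\theta/2$.

*Step 1: from $X$ to intervals.* We claim that, for $\theta\in[\theta_*,\hat\theta]$,

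$$\frac1\theta\int_\theta^{2\theta}\log^+|Q|\,dt\lesssim L+\Big(\rho L+\frac{\min(k,G(\theta))}{\theta D(\theta)}\Big)G(\theta).\tag{4.1}$$

The number $n_\theta$ of zeros $t_i\le3\theta$ satisfies $n_\theta\lesssim\min(k,G(\theta))$. Divide $[\theta,2\theta]$ into equal intervals $W$ of length $w\in[4\rho\theta,8\rho\theta]$. Each contains $\gtrsim\rho\theta D(\theta)$ points of $X$.

Call $W$ *good* if it contains a point $t_W\in X$ at distance at least $e^{-L}/2$ from every zero. Each zero disqualifies at most one point of $X$. The intervals that are not good therefore have total length $\lesssim n_\theta/D(\theta)$. On them, use $\log^+|Q|\le4G(\theta)$. This accounts for the last term of (4.1).

On a good interval, comparison with the value at $t_W$ gives

$$\log^+|Q|\le L+\sum_i\log\Big(1+\frac{4\theta w}{|t_i^2-t_W^2|}\Big).$$

The zeros $t_i>3\theta$ together contribute $O(\rho G(\theta))$.

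A zero $t_i\le3\theta$ contributes at most $\log(1+4w/|t_i-t_W|)$. This is $O(L)$ for the three nearest intervals, and $O(1/l)$ for an interval at distance at least $lw$. Its sum over all good $W$ is $O(L+|\log\rho|)=O(L)$. These zeros thus add $O(wLn_\theta)$ to the integral, which proves (4.1).

*Step 2: the largest scale.* We have

$$\log|Q(t)|=G(t)-\sum_i\log\frac{t_i^2+t^2}{|t_i^2-t^2|}.$$

The mean of each summand over $[\hat\theta,2\hat\theta]$ is bounded by an absolute constant. At $\theta=\hat\theta$, the left side of (4.1) is therefore at least $G(\hat\theta)-Ck$, while the bracket is $O(\varepsilon)$. For small $\varepsilon$, we obtain

$$G(\hat\theta)\lesssim k+L\lesssim\varepsilon K .\tag{4.2}$$

*Step 3: descent to $\theta_*$.* For $y_0\in[\theta_*,\hat\theta]$, define

$$m=m(y_0)=\max_{y_0\le y\le\hat\theta}\frac{G(y)}y,$$

and let $y$ attain the maximum. The zeros of $Q$ are real and $G(y)=\log|Q(iy)|$. Poisson's formula for the upper half-plane gives

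$$my=G(y)=\frac2\pi\int_0^\infty\log|Q(t)|\,\frac{y\,dt}{t^2+y^2}.$$

We bound the integral over three ranges.

- On $[0,y_0]$, we have $\log|Q|\le G(y_0)\le my$. The kernel has mass at most $1/2$ there, so the contribution is at most $my/2$.
- On $[\hat\theta,\infty)$, we have $\log|Q(t)|\le G(\hat\theta)+2k\log(t/\hat\theta)$. By (4.2), the contribution is $O(\varepsilon Ky)$.
- Cover $[y_0,\hat\theta]$ by the $O(L)$ intervals $[\theta,2\theta]$ with $\theta=2^ly_0\le\hat\theta$. Apply (4.1) and $G(\theta)\le m\theta$. Over these scales, $\sum\theta y/(\theta^2+y^2)\lesssim1$ and $\sum1/D(\theta)\lesssim1/K$. The contribution is therefore $O\big(L+my(\rho L^2+m/K)\big)$.

Now use $L\le\varepsilon Ky$ and $\rho L^2\le\varepsilon$. For small $\varepsilon$, it follows that

$$m\le C_1(\varepsilon K+m^2/K),$$

with $C_1$ independent of $\varepsilon$. By (4.2), we may also assume that $m(\hat\theta)\le C_1\varepsilon K$.

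If $4C_1^2\varepsilon<1$, this inequality excludes the value $m=2C_1\varepsilon K$. Since $m(y_0)$ is continuous, $m(\theta_*)<2C_1\varepsilon K$. Hence $G(\theta_*)\le2C_1L$. ∎

### 4.3 The lower bound

*Proof of Theorem 2(b).* The conclusions of Lemmas 5, 6 and 8 hold together with probability at least $1-\delta/2-o(1)$. We work on this event.

List the $\theta_j\in[h^\alpha,1]$ in increasing order, and let $X$ consist of every $(2N_p)$-th entry. By Lemma 8, the points of $X$ are at least $h^{M'}$ apart.

The counts in Lemmas 5 and 6 tend to infinity, so $X$ retains a fixed fraction of each. By (3.1), these counts are of order

$$\rho\theta\,h^{-\gamma}(\theta_c/\theta)^{1-2/q}\quad(\theta\le\theta_c),\qquad \rho\theta\,h^{-\gamma}(\theta/\theta_c)^{d-1}\quad(\theta\ge\theta_c).$$

Both exponents exceed $1/2$. Thus $X$ satisfies the hypotheses of Lemma 10 with

$$K\simeq h^{-\gamma},\qquad L=(M'+4)|\log h|,\qquad\theta_*\simeq h^\gamma|\log h| .$$

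Suppose that $k\le\varepsilon K$ and $E_k\le h^{1.99}$, and let $Q$ be the CG polynomial. By (2.6) and Lemma 8, $|Q|\le e^L$ on $X$. Lemma 10 gives $G(\theta_*)\lesssim|\log h|$.

Put $\theta'=h^{(\alpha+\gamma)/2}$. Every zero $t_i\le\theta'$ contributes at least $2\log(\theta_*/\theta')\gtrsim|\log h|$ to $G(\theta_*)$. The number of such zeros is therefore at most a constant $n_*$.

Among the values $\theta=16^lh^\alpha$, $0\le l\le n_*$, choose one for which $(\theta/4,4\theta)$ contains no zero. For $t\in[\theta/2,2\theta]$, the factors $|1-t^2/t_i^2|$ fall into three groups.

- If $t_i\le\theta/4$, the factor is at least $1$.
- If $4\theta\le t_i\le\theta'$, it is at least $3/4$. There are at most $n_*$ such factors.
- The zeros $t_i>\theta'$ satisfy $\sum t^2/t_i^2\lesssim(\theta/\theta')^2G(\theta_*)=o(1)$. Their factors have product $1-o(1)$.

We conclude that

$$|Q|\gtrsim1\quad\text{on }[\theta/2,2\theta].\tag{4.3}$$

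By (2.6) and Lemma 7, $E_k\gtrsim h^{1.989}$. For small $h$, this contradicts $E_k\le h^{1.99}$. ∎

### 4.4 Diagonal scaling of Lagrange bases

*Proof of Theorem 3.* The scaled matrix has bounded entries and a bounded number of nonzeros per row, so its norm is bounded. Since $\|\mathbf D\|\lesssim1$, its eigenvalues are at least a constant times those of $\mathbf A$. Lemmas 4 and 9 therefore remain valid, and so does Theorem 2(a).

For the lower bound, replace $q,\gamma$ by $\tilde q,\tilde\gamma$ in the definitions of $\rho$, $\theta_c$ and $s$, and take $\alpha=\tilde\gamma+1/100$. For $p\ge3$, we have $\tilde q\ge8$ and $\tilde\gamma<\alpha<\tilde q/4$. The other inequalities in (3.4) were needed only for Lemma 7, which we do not use here.

*Cut cells.* Each univariate factor of a function in $B_z$ has a simple zero at the origin. The corresponding block of $\mathbf D$ is therefore $s_z^{3d-2}(\mathbf D_0(n)+O(s_z))$, with $\mathbf D_0$ diagonal, positive and smooth in $n$. For the scaled block, (3.6) thus holds with exponent $q-(3d-2)=\tilde q$ and with $\mathbf D_0^{1/2}\mathbf t$ in place of $\mathbf t$. This change of exponent was observed for $d=2$ in [1].

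Normalize the block eigenvector by $\mathbf v_z^T\mathbf D\mathbf v_z=1$. Identity (3.9) then holds for $\mathbf A-\lambda_z\mathbf D$, with $\mathbf 1^T\mathbf D\mathbf v_z=O(1)$ in place of $\mathbf 1^T\mathbf v_z$. The translates of $\phi_z$ along a column have $D_{jj}\simeq1$, so the bound on $\sum_z c_z^2$ holds with $\mathbf w^T\mathbf D\mathbf w$ in place of $\|\mathbf w\|^2$. This gives Lemma 5.

*Interior and separation.* In the interior, $\mathbf D$ is translation invariant, has entries $\simeq1$, and commutes with $\chi$. The proof of Lemma 6 applies with $\mathbf P(\kappa)\mathbf D^{-1/2}$ in place of $\mathbf P(\kappa)$. Lemma 8 is unchanged, because $\mathbf D$ does not depend on $\omega$.

If $k\le ch^{-\tilde\gamma}$ and $E_k\le1$, the argument of Section 4.3 now gives (4.3). By Lemma 5, the interval $[\theta/2,2\theta]$ contains some $\theta_j$. Lemma 8 and (2.6) yield $E_k\gtrsim h^{d/2-1+\alpha+M'}$, so we may take $m=M'+4$. ∎

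## 5. Concluding remarks

On admissible meshes, the unbounded growth in (1.1) does not carry over to the number of CG steps needed for discretization accuracy. Small cut cells nevertheless impose a cost. Under the hypotheses of Theorem 2(b), that cost is of exact order $h^{-\gamma}$, and no unpreconditioned Krylov method does better.

This gives a rigorous measure of the benefit of preconditioning. A preconditioner with condition number $O(h^{-2})$, as observed for SIPIC in [1], needs $O(h^{-1}|\log h|)$ steps. In the setting of Theorem 2(b), it therefore saves at least a factor of order $h^{1-\gamma}/|\log h|$. For quadratic bases, this is $h^{-3/7}$ in two dimensions and $h^{-48/37}$ in three, up to the logarithm. By Theorem 3, it also saves a power of $h$ over diagonal scaling of Lagrange bases with $p\ge3$, at sufficiently small polynomial tolerances.

The results have three limitations. First, they are asymptotic and concern exact arithmetic. Bounds based on composite polynomials need not survive rounding errors [17], so the upper bounds do not predict the floating-point counts in [1]. Second, the lower bounds are proved only with the random perturbations in (2.4). Removing these would require a substitute for Lemma 8 for the unperturbed matrix. Third, we have not determined the exact exponent for $p=1$, for diagonally scaled systems, or for the worst cut at a fixed degree.

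## Appendix A. The approximation estimate

Let $y_h$ be a standard local quasi-interpolant of the extension of $u$ on the untrimmed mesh. For Lagrange bases, take the nodal interpolant. Its coefficients satisfy the first part of (2.5). The error $e=u-y_h$ satisfies $|e|\lesssim h^{p+1}$ and $|\nabla e|\lesssim h^p$.

Use Cauchy–Schwarz, the definition of $C_i$, (2.1) and (2.2). On each cell, they give

$$\begin{aligned}|\mathcal F_i(v_h,e)|&\lesssim\Big(h^{p+d/2}+h^{p+1}(\beta_i|\Gamma_i^D|)^{1/2}+h^p(|\Gamma_i^D|/\beta_i)^{1/2}\Big)\mathcal F_i(v_h,v_h)^{1/2}\\&\lesssim h^{p+d/2}\mathcal F_i(v_h,v_h)^{1/2}.\end{aligned}$$

The boundary terms are absent if $|\Gamma_i^D|=0$. Summation over the $O(h^{-d})$ cells yields $|\mathcal F(v_h,e)|\lesssim h^p[\![\mathbf v]\!]$.

Since $\|\mathbf A\|\lesssim1$, we have $[\![\mathbf y]\!]\lesssim h^{-1}$ and $[\![\mathbf x_0]\!]\lesssim\sigma/h\le h^p$. Therefore

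$$h^{d-2}|\mathbf v^T(\mathbf b-\mathbf A\mathbf y)|\le|\mathcal F(v_h,e)|+\sigma[\![\mathbf y]\!][\![\mathbf v]\!]\lesssim h^p[\![\mathbf v]\!].$$

Taking $\mathbf v=\mathbf x-\mathbf y$ completes the proof of (2.5).

## Appendix B. Random meshes

**Thin cells.** It suffices to prove (3.2) for small $s$. Since $\Omega$ is Lipschitz, every ball of radius $Csh$ centered in $\Omega$ contains a ball of radius $sh$ inside $\Omega$. In mesh-aligned coordinates, the center of an $s$-thin cell therefore lies in

$$\big(\Omega+(-a,a)^d\big)\setminus\big(\Omega+(-a',a')^d\big),\qquad a=h/2,\quad a'=h/2-Csh\ge h/4 .$$

Enlarge the smaller box to the larger one, one coordinate at a time. At each step, a line in that coordinate direction meets the current set in intervals of length at least $h/2$.

Each endpoint has an adjacent subinterval of length $h/4$ lying within distance $2h$ of $\partial\Omega$. These subintervals are disjoint. The step adds length at most $Csh$ per endpoint.

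By Fubini's theorem, the added volume is at most $4Cs$ times the volume of this boundary layer, and hence is $O(sh)$. Under a uniform translation, the expected number of cell centers in a set is $h^{-d}$ times its volume. This proves (3.2).

**Vertex counts.** Let $U$ be a fixed bounded measurable set, and let $n_U$ be the number of mesh vertices in $U$. Then

$$\mathbb E\,\big(n_U-h^{-d}|U|\big)^2\lesssim H^{-d}|U| .\tag{B.1}$$

Following Kendall [18], apply Parseval's identity in the translation:

$$\mathbb E_\tau\big(n_U-h^{-d}|U|\big)^2=h^{-2d}\sum_{j\in\mathbb Z^d\setminus\{0\}}|\widehat{1_U}(Rj/h)|^2 .$$

The random point $Rj/h$ has density $O(H^d|j|^{-d})$, supported on the shell $|j|/(2H)\le|\xi|\le|j|/H$. For fixed $\xi$, the sum of $|j|^{-d}$ over the shells containing $\xi$ is bounded.

The expectation of the right side is therefore $O\big(H^{-d}\int|\widehat{1_U}|^2\big)$. Plancherel's theorem gives (B.1).
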